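# A PROOF OF THE POISSON SCALE INVARIANCE PRINCIPLE VIA DELETION OF ONE ARRIVAL

Claude

*Autonomous unpublished manuscript*

*Abstract:* We give a short, self-contained proof of the scale invariance principle of Ishwaran and Zarepour (2009), with a misprinted constant corrected. The principle concerns Poisson arrival times multiplied by an independent i.i.d. sequence of positive variables whose reciprocals have a finite, nonzero mean. Deleting one arrival merges two exponential gaps. This yields a case of Mecke's equation, and from it a one-step recursion that identifies the law of the counts. The proof uses no transforms, order statistics or truncation, and it assumes no theorem about Poisson processes.

*Key words and phrases:* Gamma process, Mecke equation, Poisson random measure, series representation.

## 1. Introduction

Gamma processes underlie both the Dirichlet prior of Bayesian nonparametrics (Ferguson (1973)) and the variance gamma model of finance (Madan, Carr and Chang (1998)). They are often handled through the series of Ferguson and Klass (1972), which also fixes our notation. Put $\Gamma_0=0$ and $\Gamma_i=E_1+\cdots+E_i$, where the gaps $E_i$ are independent standard exponential variables. Independently of these, take i.i.d. locations $X_i$ with law $P_0$ on a measurable space $(\mathscr X,\mathscr A)$. Writing $\varepsilon_x$ for the unit mass at $x$, the gamma process with shape measure $\alpha P_0$ and scale $\beta$ is

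$$
\sum_{i=1}^\infty N_{\alpha,\beta}^{-1}(\Gamma_i)\,\varepsilon_{X_i}(\cdot),\qquad N_{\alpha,\beta}(x)=\alpha\int_x^\infty u^{-1}e^{-u/\beta}\,du. \tag{1.1}
$$

Ishwaran and Zarepour (2009, Theorem 1) showed that multiplying the $\Gamma_i$ in such a series by independent i.i.d. factors has the same effect, in law, as multiplying them by the harmonic mean of those factors, provided this mean is positive and finite. They used this scale invariance principle to build correlated processes with prescribed marginals. It is related to the stable series of LePage (1981) and the shot noise series of Rosiński (1990). See Yuan and Kawai (2021) for a survey.

### 1.1. Earlier arguments

The substance of the principle is that arrival times carrying i.i.d. marks form a Poisson random measure. The usual proof of this fact first shows that the $\Gamma_i$ form a Poisson process. It then computes the Laplace functional of a Poisson process, shows that this functional determines the law, and deduces the marking theorem. The mapping theorem transfers the result to the points of interest. See Resnick (1987, Chapter 3), Kingman (1993), or Last and Penrose (2017, Theorems 3.9, 5.1, 5.6 and 7.2).

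There are also more direct arguments. One conditions on the number of arrivals in $[0,t]$, identifies them as uniform order statistics, sums a mixture of multinomial laws, and lets $t\to\infty$. Another, the recursive method of Banjevic, Ishwaran and Zarepour (2002), conditions on the first arrival, solves a differential equation for a characteristic function, and relies on the uniqueness theorem for such functions.

We replace these steps by a calculation with one bivariate density:

$$
(E_i,\;E_i+E_{i+1})\ \text{ has density }\ e^{-r}e^{-(s-r)}=e^{-s}\ \text{ on }\ 0<r<s. \tag{1.2}
$$

From (1.2) we get an identity for the process with one point deleted. This single identity gives the mean measure, the Poisson law of the counts, their independence, and the convergence of the series. It applies directly to the marked and transformed points on the whole half-line.

The identity itself is a case of the equation of Mecke (1967). The passage from it to Poisson counts is the known argument for Mecke's characterization (Last and Penrose (2017, Theorem 4.1)), and the univariate recursion involved also underlies Chen (1975). Mecke's equation is normally proved for a process already known to be Poisson. Our simplification is to obtain it first, from the gaps. We know of no source that proceeds this way, although so elementary a step may be folklore.

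Section 2 states the principle and Section 3 proves it. Section 4 recovers the bivariate gamma process.

**Remark 1.** Ishwaran and Zarepour placed their proof in an online supplement, which we have not seen. The comparison above is with the general methods in the literature.

## 2. The Scale Invariance Principle

A random measure is *Poisson with mean measure* $\mu$ if its values on disjoint measurable sets $A_1,\ldots,A_k$ are independent Poisson variables with means $\mu(A_1),\ldots,\mu(A_k)$. A Poisson variable with infinite mean equals $\infty$ almost surely. Spaces of measures carry the $\sigma$-field generated by the evaluations $m\mapsto m(A)$. We set $1/\infty=0$ and $0\cdot\infty=0$.

For a strictly decreasing $N:(0,\infty)\to[0,\infty)$, let

$$
N^{-1}(y)=\sup\{x>0:N(x)>y\},\qquad 0<y\le\infty,
$$

with $\sup\emptyset=0$. This function is nonincreasing, extends the ordinary inverse, and vanishes at $\infty$. By its definition,

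$$
N^{-1}(y)>a\iff y<N(a+),\qquad a>0. \tag{2.1}
$$

**Theorem 1** (Ishwaran and Zarepour (2009)). *Let $\{(U_i,V_i)\}$ be i.i.d. vectors in $(0,\infty]^2$, independent of $\{\Gamma_i\}$, for which $h=[\mathrm E(U_1^{-1})]^{-1}$ and $g=[\mathrm E(V_1^{-1})]^{-1}$ lie in $(0,\infty)$. Let $N:(0,\infty)\to[0,\infty)$ be strictly decreasing, with*

$$
\int_0^\infty N^{-1}(x)\,dx<\infty. \tag{2.2}
$$

(i) *The process $\sum_{i=1}^\infty\varepsilon_{(N^{-1}(\Gamma_iU_i),\,N^{-1}(\Gamma_iV_i))}$ is a Poisson random measure on $[0,\infty)^2$, and its mean measure $\Pi$ satisfies*

$$
\Pi\big((a,\infty)\times(b,\infty)\big)=\mathrm E\left(\frac{N(a+)}{U_1}\wedge\frac{N(b+)}{V_1}\right),\qquad a,b>0.
$$

(ii) *As point processes on $(0,\infty)$,*

$$
\sum_{i=1}^\infty\varepsilon_{N^{-1}(\Gamma_iV_i)}\overset{\mathscr D}{=}\sum_{i=1}^\infty\varepsilon_{N^{-1}(\Gamma_ig)}.
$$

(iii) *Suppose $\{X_i\}$, $\{V_i\}$ and $\{\Gamma_i\}$ are mutually independent. Then, as point processes on $(0,\infty)\times\mathscr X$,*

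$$
\sum_{i=1}^\infty\varepsilon_{(N^{-1}(\Gamma_iV_i),\,X_i)}\overset{\mathscr D}{=}\sum_{i=1}^\infty\varepsilon_{(N^{-1}(\Gamma_ig),\,X_i)}, \tag{2.3}
$$

*and, as almost surely finite random measures on $\mathscr X$,*

$$
\sum_{i=1}^\infty N^{-1}(\Gamma_iV_i)\,\varepsilon_{X_i}\overset{\mathscr D}{=}\sum_{i=1}^\infty N^{-1}(\Gamma_ig)\,\varepsilon_{X_i}. \tag{2.4}
$$

*By symmetry, (ii) and (iii) also hold with $U_i$ and $h$ in place of $V_i$ and $g$.*

### 2.1. Remarks

1. The published statement pairs $V_i$ with $h$ in (ii) and (iii), which is a misprint. With $U_i=1$ and $V_i=2$, the two sides of (ii) would have mean counts $N(a+)/2$ and $N(a+)$ on $(a,\infty)$. The applications in that paper compute the constant from the multipliers actually used, as we do.

2. The published statement also takes $\{U_i\}$ independent of $\{V_i\}$. We do not need this. It writes $N(a)$ for $N(a+)$, and the two agree for right-continuous $N$. This covers every tail $N(x)=\nu((x,\infty))$ of a Lévy measure, and every $N$ with an ordinary inverse on $(0,\infty)$.

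3. Jumps of size zero are not counted in (ii) and (2.3). This convention is necessary: if $N=N_{\alpha,\beta}$ and $\mathbb P\{V_1=\infty\}>0$, the left side has infinitely many such jumps and the right side has none. If $V_1<\infty$ almost surely, our proof also works with $[0,\infty)$ in place of $(0,\infty)$.

4. Take $U_i=1$, $V_i\in[1,2]$ and $N=N_{\alpha,\beta}$. In the coordinates $(N(x),N(y)/N(x))$, part (i) says that $\sum_i\varepsilon_{(\Gamma_i,V_i)}$ is Poisson. So Theorem 1 contains the marking theorem for these marks. Quoting that theorem gives a derivation in a few lines, but leaves the main step to the reference.

## 3. Proof by Deletion

Let $\{W_i\}$ be i.i.d. marks in a measurable space $\mathscr W$, independent of $\{E_i\}$. Let $T$ be a measurable map from $(0,\infty)\times\mathscr W$ to a measurable space $\mathscr Y$. Define

$$
Y_i=T(\Gamma_i,W_i),\qquad \xi=\sum_{j\ge1}\varepsilon_{Y_j},\qquad \xi_i=\sum_{j\ne i}\varepsilon_{Y_j},
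$$

and

$$
\mu(A)=\int_0^\infty\mathbb P\{T(t,W_1)\in A\}\,dt. \tag{3.1}
$$

All integrands below are nonnegative, so Tonelli's theorem justifies each interchange of sums and integrals.

### 3.1. Deleting an arrival

**Lemma 1.** *For every measurable $A\subset\mathscr Y$ and every measurable set $B$ of measures on $\mathscr Y$,*

$$
\sum_{i=1}^\infty\mathbb P\{Y_i\in A,\ \xi_i\in B\}=\mu(A)\,\mathbb P\{\xi\in B\}. \tag{3.2}
$$

**Proof.** Fix $i$. Write $\xi=\Phi(E_i,R)$ as a measurable function of the $i$th gap and the remaining data $R=(\{E_j\}_{j\ne i},\{W_j\}_{j\ge1})$. Deleting the $i$th arrival merges two gaps and removes one mark. Hence, for the same $\Phi$,

$$
\xi_i=\Phi(E_i+E_{i+1},R'),\qquad R'=(\{E_j\}_{j\ne i,i+1},\{W_j\}_{j\ne i}),
$$

where all sequences are listed in increasing order of index.

Now $R'$ has the law of $R$, and $\Gamma_{i-1}$ is the sum of the first $i-1$ gaps of either one. Also, $R'$, $W_i$ and $(E_i,E_{i+1})$ are independent. With $q(t)=\mathbb P\{T(t,W_1)\in A\}$, the density (1.2) therefore gives

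$$
\begin{aligned}
\mathbb P\{Y_i\in A,\ \xi_i\in B\}
&=\mathrm E\int_0^\infty e^{-s}\,I\{\Phi(s,R)\in B\}\int_0^s q(\Gamma_{i-1}+r)\,dr\,ds\\
&=\mathrm E\left(I\{\xi\in B\}\int_{\Gamma_{i-1}}^{\Gamma_i}q(t)\,dt\right).
\end{aligned}
$$

The second equality holds because $E_i$ has density $e^{-s}$ and is independent of $R$. Since $\Gamma_i\to\infty$ almost surely, the intervals $(\Gamma_{i-1},\Gamma_i]$ partition $(0,\infty)$. Summing over $i$ gives (3.2). $\square$

### 3.2. Poisson counts

**Lemma 2.** *The process $\xi$ is Poisson with mean measure $\mu$.*

**Proof.** Taking $B$ to be the set of all measures in (3.2) gives $\mathrm E\,\xi(A)=\mu(A)$.

Fix disjoint measurable sets $A_1,\ldots,A_k$. For $\mathbf n\in\{0,1,\ldots\}^k$, let $B$ be the set of measures giving these sets the masses $n_1,\ldots,n_k$, and put $p(\mathbf n)=\mathbb P\{\xi\in B\}$. Let $\mathbf e_j$ be the $j$th unit vector. The event $\{Y_i\in A_j,\ \xi_i\in B\}$ occurs for exactly $n_j+1$ indices $i$ if $\xi$ has count vector $\mathbf n+\mathbf e_j$, and for no index otherwise. So (3.2) reads

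$$
(n_j+1)\,p(\mathbf n+\mathbf e_j)=\mu(A_j)\,p(\mathbf n). \tag{3.3}
$$

If $\mu(A_j)=\infty$, then (3.3) for the single set $A_j$ forces $\mathbb P\{\xi(A_j)=n\}=0$ for every finite $n$. Such a count is almost surely infinite, and so is independent of the others.

We may thus assume that every $\mu(A_j)$ is finite. Iterating (3.3) gives

$$
p(\mathbf n)=p(\mathbf 0)\prod_{j=1}^k\frac{\mu(A_j)^{n_j}}{n_j!}.
$$

The counts have finite means, so the $p(\mathbf n)$ sum to one. Therefore $p(\mathbf 0)=\prod_je^{-\mu(A_j)}$, and $p$ is the required product of Poisson laws. $\square$

### 3.3. Proof of Theorem 1

By (2.2) and monotonicity, $N^{-1}$ is finite and measurable on $(0,\infty]$.

For (i), apply Lemma 2 with $W_i=(U_i,V_i)$ and $T(t,(u,v))=(N^{-1}(tu),N^{-1}(tv))$. The process is Poisson, and by (2.1) and (3.1),

$$
\Pi\big((a,\infty)\times(b,\infty)\big)=\mathrm E\int_0^\infty I\{tU_1<N(a+),\ tV_1<N(b+)\}\,dt=\mathrm E\left(\frac{N(a+)}{U_1}\wedge\frac{N(b+)}{V_1}\right).
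$$

For (2.3), apply Lemma 2 with $W_i=(V_i,X_i)$ and $T(t,(v,x))=(N^{-1}(tv),x)$. Given a measurable $A\subset(0,\infty)\times\mathscr X$, put $f(s)=\mathbb P\{(N^{-1}(s),X_1)\in A\}$, so that $f(\infty)=0$. Independence of $V_1$ and $X_1$, and the substitution $s=tV_1$ on $\{V_1<\infty\}$, give

$$
\mu(A)=\mathrm E\int_0^\infty f(tV_1)\,dt=\mathrm E(V_1^{-1})\int_0^\infty f(s)\,ds=\frac1g\int_0^\infty f(s)\,ds. \tag{3.4}
$$

This is unchanged when every $V_i$ is replaced by the constant $g$. The two sides of (2.3) are therefore Poisson with the same mean measure. Any finite family of sets can be split into disjoint cells, so the two sides have the same finite-dimensional distributions, and hence the same law. Taking $\mathscr X$ to be a single point gives (ii).

To get (2.4), apply to both sides of (2.3) the map that sends $m$ to the measure $C\mapsto\int_{(0,\infty)\times C}y\,m(dy,dx)$. This map is measurable, as one sees by approximating $y$ from below by simple functions. Finally, by (3.4) and (2.2), either side of (2.4) has expected total mass

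$$
\int y\,\mu(dy,dx)=\frac1g\int_0^\infty N^{-1}(s)\,ds<\infty.
$$

Both measures are thus almost surely finite. $\square$

## 4. Bivariate Processes

The bivariate gamma process uses dependent multipliers and two different Lévy measures. Lemma 2 allows both, so it covers this construction directly.

**Corollary 1** (Ishwaran and Zarepour (2009)). *Let $\{(U_i,V_i)\}$, $h$ and $g$ be as in Theorem 1, with $\{(U_i,V_i)\}$, $\{X_i\}$ and $\{\Gamma_i\}$ mutually independent. For positive $\alpha_1,\alpha_2,\beta_1,\beta_2$, the process*

$$
\mathbf G(\cdot)=\sum_{i=1}^\infty\Big(N_{\alpha_1,\beta_1}^{-1}(\Gamma_iU_i),\ N_{\alpha_2,\beta_2}^{-1}(\Gamma_iV_i)\Big)\varepsilon_{X_i}(\cdot)
$$

*is infinitely divisible. Its coordinates are gamma processes with shape measures $\alpha_1P_0/h$ and $\alpha_2P_0/g$, and scales $\beta_1$ and $\beta_2$.*

**Proof.** Condition (2.2) holds because $\int_0^\infty N_{\alpha,\beta}^{-1}=\int_0^\infty N_{\alpha,\beta}=\alpha\beta$. The marginal laws follow from (2.4), (1.1) and the relation $N_{\alpha,\beta}^{-1}(ct)=N_{\alpha/c,\beta}^{-1}(t)$ for $c>0$.

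Next take $W_i=(U_i,V_i,X_i)$ and

$$
T(t,(u,v,x))=\big(N_{\alpha_1,\beta_1}^{-1}(tu),\ N_{\alpha_2,\beta_2}^{-1}(tv),\ x\big).
$$

By Lemma 2, $\xi$ is Poisson with mean measure $\mu$, and replacing $T(t,w)$ by $T(nt,w)$ gives a Poisson random measure with mean $\mu/n$. Independent Poisson counts add, so the sum of $n$ independent copies of the latter has the law of $\xi$. Since $\mathbf G(C)=\int_{[0,\infty)^2\times C}\mathbf y\,\xi(d\mathbf y,dx)$ is additive in $\xi$, the process $\mathbf G$ is infinitely divisible. $\square$
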